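# Exact Guarantees for Greedy Learning Under Human Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that shares its workload with human experts should be trained together with the choice of samples it hands over. This problem is NP-hard. A simple greedy algorithm does well on it in practice, but the existing analysis does not bound the ratio between its error and the optimal error. In this paper, we determine this ratio. For smooth convex losses and arbitrary human errors, its worst-case value is exactly $\big(\frac{1+\theta}{1-\theta}\big)^2$ if $\theta<1$, and infinite otherwise. Here $\theta$ is essentially the outsourced fraction times the condition number of the loss. We then show that one screening pass removes the threshold and yields a ranking of the samples that is near-optimal at all automation levels at once. Its guarantee is optimal among rankings up to a constant factor in the excess error. We also prove that alternating minimization has the same exact ratio as the greedy algorithm. Finally, we apply our argument to orthogonal matching pursuit. Under Tropp's exact recovery condition, $n$ steps come within a factor independent of $n$ of the best $n$-term error. For incoherent dictionaries, we determine the order of this factor all the way up to the recovery threshold.

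## 1 Introduction

Hospitals and online platforms receive more cases than their experts can examine, and many now pass part of the workload to a predictive model. Such a model only needs to be accurate on the cases it keeps. Which cases it should keep depends in turn on the model, on the errors of the experts, and on how much expert time is available.

De et al. [1] formalized this problem for ridge regression. Given $N$ samples, one outsources up to $n$ of them and fits the model to the rest, so as to minimize the total error of humans and machine. They proved that the problem is NP-hard and proposed to outsource samples greedily, one at a time. Their guarantee concerns the *logarithm* of the error and requires accurate humans on every sample. They asked for an analysis that better accounts for the performance of the algorithm, for extensions to other models, and for a lower computational cost.

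We address these questions by working directly with the error. Our contributions are the following.

**I.** We find the exact approximation ratio of the greedy algorithm (Theorems 1 and 4). It is

$$\rho(\theta)=\Big(\frac{1+\theta}{1-\theta}\Big)^2\ \text{ for }\theta<1,\qquad \rho(\theta)=\infty\ \text{ for }\theta\ge1 .$$

For ridge regression with parameter $\lambda$ and features of norm at most $R$, we have $\theta\approx R^2n/(\lambda N)$ when $1\ll n\ll N$. The result allows arbitrary human errors and covers classification and kernel methods. The upper bound also holds for a variant that fits only one model per step.

**II.** We compute one ranking of the samples such that, for every $n$, outsourcing the first $n$ is within a factor $1+O(R^2n/(\lambda N))$ of optimal. No ranking can improve this order, even with unlimited computation (Theorems 7 and 8).

**III.** We show that $\rho(\theta)$ is also the exact ratio of alternating minimization, for any class of test-time outsourcing policies (Theorem 9).

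**IV.** We remove the factor $\sqrt n$ from the classical $n$-step error bound for orthogonal matching pursuit, and we prove a matching lower bound in terms of coherence (Theorems 11 and 12).

Our results need a smooth loss, so they do not cover the plain hinge loss. Our lower bounds concern specific algorithms and nested solutions, and are not computational hardness results.

## 2 Related Work

The closest work is that of De et al. [1], who use $\alpha$-submodularity to show that the greedy algorithm attains a fraction, at most one half, of the optimal negative log-error. De et al. [2] treat support vector machines through weak submodularity and bound the *reduction* in error. Neither guarantee bounds the error by a multiple of the optimal error.

Okati et al. [3] alternate between fitting a model and fitting a policy. For Lipschitz, smooth and strongly convex losses, they bound the limiting suboptimality by an additive term, which does not vanish with the outsourced fraction. Other approaches train for full automation and then triage [4], minimize a surrogate loss [5], or solve an integer program [6].

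With error-free humans, the problem becomes least trimmed squares. Conditions on the curvature of subsets of the data, similar to those in Section 6, were used for robust regression by Bhatia et al. [7]. Weiner et al. [8] combine screening with greedy deletion to speed up a different problem, the search for influential subsets. Nested solutions that are good at every budget have been studied in clustering [9].

Our work also contributes to the theory of orthogonal matching pursuit (OMP). Let $\sigma_n$ be the best $n$-term error, in norm, for a dictionary of coherence $\mu$, and suppose $n\mu$ is at most a small constant. Gilbert et al. [10] bounded the error after $n$ steps by $8\sqrt n\,\sigma_n$, and Tropp [11] by $\sqrt{1+6n}\,\sigma_n$. A modified algorithm attains a factor near one if $n^2\mu$ is small [10]. Later work obtained constant factors by using more steps [12, 13], culminating in the bound $3\sigma_n$ after $2n$ steps due to Livshitz [14]. Bounds under restricted isometry also use extra steps [15, 16], while Das and Kempe [17] bound the explained variance. To our knowledge, a constant factor after exactly $n$ steps was not known.

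We borrow several tools. These are the stability of regularized minimizers [18], the gradient bound for nonnegative smooth functions [19], and Tropp's exact recovery condition [11]. Charging the wrong picks of OMP to the optimal error is an idea found in [14], and comparing two sets through their union is standard in the analysis of greedy algorithms. The new ingredient is a pairing of marginal gains under which both members of each pair are controlled by the same greedy step.

## 3 Problem Formulation

Let $\mathcal V$ be a set of $N$ samples. Sample $i$ has a human error $c_i\ge0$ and a differentiable machine error $f_i:\mathbb R^d\to[0,\infty)$. Let $\Omega\ge0$ be a differentiable penalty. For a vector $v$ indexed by samples, write $v(S)=\sum_{i\in S}v_i$. For an outsourced set $S\subseteq\mathcal V$, define

$$J_S(w)=\Omega(w)+\sum_{i\notin S}f_i(w),\qquad F(S)=\min_wJ_S(w),\qquad \ell(S)=c(S)+F(S).$$

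Let $w_S$ minimize $J_S$, and let $\mathrm{OPT}_n=\min_{|S|=n}\ell(S)$. Our guarantees for $n$ also hold for all smaller budgets, so the constraint $|S|\le n$ is handled by returning the best set encountered.

We make two assumptions, with constants $L,\Lambda>0$.

- **(A1)** Each $\sqrt{f_i}$ is $\sqrt L$-Lipschitz.
- **(A2)** $J_S(w)-\Lambda\|w\|^2$ is convex whenever $|S|\le2n$.

The first holds whenever $\nabla f_i$ is $2L$-Lipschitz (Proposition 13 in the Appendix). Our bounds are stated in terms of

$$\varepsilon=L/\Lambda,\qquad \theta=(n+1)\varepsilon .$$

The main examples are the following, where $\|x_i\|\le R$.

— *Per-sample penalty.* The model of [1] has $f_i(w)=(y_i-x_i^\top w)^2+\lambda\|w\|^2$ and $\Omega=0$. For $n<N/2$, we can take $L=R^2+\lambda$ and $\Lambda=\lambda(N-2n)$.

— *Fixed penalty.* Let $\Omega=\lambda N\|w\|^2$, and let $f_i$ be the squared, squared hinge, logistic or softmax loss of a linear or kernel model. For all $n$, we can take $L=R^2$ and $\Lambda=\lambda N$.

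— *No penalty.* For ordinary least squares, choose coordinates in which $\sum_ix_ix_i^\top=I$. If the largest leverage score $h$ satisfies $2nh<1$, we can take $L=h$ and $\Lambda=1-2nh$.

Write $g(i\mid S)=F(S)-F(S\cup i)$ for the marginal gain of $i\notin S$. Evaluating $J_{S\cup i}$ at $w_S$ and $J_S$ at $w_{S\cup i}$ shows that

$$f_i(w_S)\le g(i\mid S)\le f_i(w_{S\cup i}).\tag{1}$$

We call any number $\sigma_i\in[f_i(w_S),f_i(w_{S\cup i})]$ a *score of $i$ at $S$*.

> **Algorithm 1 (Greedy algorithm).**
> *Input:* a budget $n$ and candidates $W\subseteq\mathcal V$, by default $W=\mathcal V$.
> 1. Set $G_0=\emptyset$.
> 2. For $t=0,\dots,n-1$, compute a score $\sigma_i$ at $G_t$ for each $i\in W\setminus G_t$. Pick $j$ maximizing $\sigma_j-c_j$, and set $G_{t+1}=G_t\cup j$.

The *exact rule* $\sigma_i=g(i\mid G_t)$ gives the algorithm of [1]. The *residual rule* $\sigma_i=f_i(w_{G_t})$ needs one fit per step. For ridge regression it costs $O(Nd^2+n(Nd+d^3))$ in total, compared with the bound $O(nd^2N^2)$ in [1].

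We first show what the greedy algorithm cannot achieve. A group of hard samples can pull the model toward itself until an easy sample looks like the hardest one.

**Theorem 1.** *Consider ridge regression with $d=1$, $c\equiv0$, $2\le n<N$ and the exact rule. Let $\tau=\frac{(n-1)R^2}{\lambda(N-1)}$ for the per-sample penalty and $\tau=\frac{(n-1)R^2}{\lambda N}$ for the fixed penalty. Then the supremum of $\ell(G_n)/\mathrm{OPT}_n$ over all datasets is at least $\rho(\tau)$.*

*Proof.* Fix $\beta>\max\{0,\frac{1-\tau}{1+\tau}\}$. Take $n$ copies of $(x,y)=(R,1)$, one decoy $(R,-\beta)$, and $N-n-1$ copies of $(0,0)$.

Let $\nu=\tau/(n-1)$. Once one sample is outsourced, the total penalty is $(Rw)^2/\nu$. If the machine keeps $n$ samples with $x=R$, its error is $\sum y_i^2-\frac{\nu}{1+n\nu}(\sum y_i)^2$. Hence the error after outsourcing a copy of $(R,1)$ exceeds the error after outsourcing the decoy by

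$$\beta^2-1+\frac{\nu\,[n^2-(n-1-\beta)^2]}{1+n\nu}=\frac{1+\beta}{1+n\nu}\big[\beta(1+\tau)-(1-\tau)\big]>0 .$$

Outsourcing $(0,0)$ is no better than outsourcing $(R,1)$, so the algorithm picks the decoy first.

After $n$ steps, the machine therefore keeps a copy of $(R,1)$. Outsourcing all the copies would instead leave the decoy as its only nonzero sample. The penalty is the same in both cases, and the error of fitting a single sample $(R,y)$ is a positive multiple of $y^2$. The ratio is thus at least $\beta^{-2}$. Now let $\beta$ decrease to its lower limit. ∎

In the next section, we show that this example is the worst case.

## 4 The Exact Approximation Ratio of the Greedy Algorithm

Notions such as $\alpha$-submodularity compare the gains of one sample at two different sets multiplicatively. This is fragile, because refitting can move a residual to zero or away from it. We instead bound the change in a gain by the gains of *other* samples, which the greedy choice keeps under control.

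### 4.1 Pairing of marginal gains

Let $G_0\subset\dots\subset G_n=G$ be a chain with $|G_t|=t$, and let $|S|=n$. List $B=G\setminus S=\{j_1,\dots,j_q\}$ in the order in which its elements enter the chain, and list $A=S\setminus G=\{i_1,\dots,i_q\}$ in any order. Let $H_s$ be the last set in the chain that does not contain $j_s$, and define

$$Q_s=S\cup\{j_1,\dots,j_{s-1}\},\qquad Q'_s=G\cup\{i_1,\dots,i_{s-1}\}.$$

**Lemma 2.** *For any set function $F$, with $F_0=F(S\cup G)$,*

$$F(S)-F_0=\sum_{s=1}^qg(j_s\mid Q_s),\qquad F(G)-F_0=\sum_{s=1}^qg(i_s\mid Q'_s).$$

*Both $Q_s$ and $Q'_s$ contain $H_s$. Each has $n+s-1$ elements, of which at most $n$ lie outside $H_s$. Moreover, $Q_s\setminus H_s\subseteq S$.*

*Proof.* Both sums telescope. The other claims follow from $H_s\subseteq G$ and $H_s\setminus S=\{j_1,\dots,j_{s-1}\}$, which also gives $|H_s|\ge s-1$. ∎

### 4.2 Stability of marginal gains

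**Lemma 3.** *Assume (A1), (A2) and $\theta<1$. Let $H\subseteq Q$ with $|Q|<2n$ and $|Q\setminus H|\le n$. Let $j\notin Q$ and $D=(Q\cup j)\setminus H$, and let $\sigma_i$, $i\in D$, be scores at $H$. Then*

$$(1-\theta)\big(\sigma_j-\varepsilon\sigma(D)\big)\le g(j\mid Q)\le(1+\theta)\big(\sigma_j+\varepsilon\sigma(D)\big).$$

*Proof.* Let $u_i=\sqrt{f_i(w_H)}$, so that $u_i\le\sqrt{\sigma_i}$. For $H\subseteq T\subseteq Q\cup j$, the optimality of $w_H$ gives $\nabla J_T(w_H)=-\sum_{i\in T\setminus H}\nabla f_i(w_H)$. By Proposition 13, this implies $2\Lambda\|w_T-w_H\|\le2\sqrt L\,u(T\setminus H)$. Together with (A1), we obtain

$$\Big|\sqrt{f_j(w_T)}-u_j\Big|\le\varepsilon\,u(T\setminus H).\tag{2}$$

Taking $T=H\cup j$ gives $\sqrt{\sigma_j}\le u_j+\varepsilon u_j$. Taking $T=Q$ and $T=Q\cup j$, and using Eq. 1, then gives

$$\sqrt{g(j\mid Q)}\ge u_j-\varepsilon u(Q\setminus H)\ge\sqrt{\sigma_j}-\varepsilon u(D),\qquad \sqrt{g(j\mid Q)}\le\sqrt{\sigma_j}+\varepsilon u(D).$$

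Let $b=\sqrt{\sigma(D)/(n+1)}$. Since $|D|\le n+1$, the Cauchy–Schwarz inequality gives $\varepsilon u(D)\le\theta b$. Moreover, $\theta b^2=\varepsilon\sigma(D)$. The claim follows from Proposition 14 with $a=\sqrt{\sigma_j}$. ∎

### 4.3 Approximation ratio

We can now prove our main result.

**Theorem 4.** *Assume (A1), (A2) and $\theta<1$. For any human errors, any choice of scores, and any $S\subseteq W$ with $|S|=n$, Algorithm 1 satisfies*

$$\ell(G_n)\le\Big(\frac{1+\theta}{1-\theta}\Big)^2\ell(S).$$

*Proof.* We use the notation of Section 4.1. Let $\sigma^s$ be the scores computed at $H_s$. Write $\sigma^s_{j_s}-c_{j_s}=p_s-m_s$, where $p_s,m_s\ge0$ are the positive and negative parts. The greedy choice means that

$$0\le\sigma^s_i\le c_i+p_s-m_s\quad\text{for all }i\in W\setminus H_s,\tag{3}$$

with equality on the right for $i=j_s$. In particular, $m_s\le c_{i_s}$ and $m_s\le c_{j_s}$.

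Let $p=\sum_sp_s$ and $m=\sum_sm_s$, and define the nonnegative numbers

$$a=c(A)-m,\qquad b=c(B)-m,\qquad z=c(S\cap G)+m,\qquad Z=p+a+b+z.$$

Then

$$c(S)=a+z,\qquad c(G)=b+z,\qquad \sum_s\sigma^s_{j_s}=p+b,\qquad \sum_s\sigma^s_{i_s}\le p+a.$$

First, we bound $\ell(S)$ from below. Let $D_s=(Q_s\cup j_s)\setminus H_s$. Since $D_s\subseteq S\cup j_s$, Eq. 3 gives $\sigma^s(D_s)\le\sigma^s_{j_s}+np_s+c(S)$. As $q\le n$,

$$\sum_s\sigma^s(D_s)\le(p+b)+np+n(a+z)\le(n+1)Z.$$

Lemmas 2 and 3 now give

$$\ell(S)-F_0\ge(1-\theta)(p+b-\theta Z)+a+z=(1-\theta)^2Z+\theta(a+z).\tag{4}$$

Next, we bound $\ell(G)$ from above. The set $D'_s=(Q'_s\cup i_s)\setminus H_s$ lies in $S\cup G$ and has at most $n+1$ elements. Eq. 3 gives $\sigma^s(D'_s)\le(n+1)p_s+c(S)+c(G)$, and hence $\sum_s\sigma^s(D'_s)\le(n+1)(Z+z)$. By the same two lemmas,

$$\ell(G)-F_0\le(1+\theta)(p+a+\theta Z+\theta z)+b+z=(1+\theta)^2Z-\theta b+\theta^2z.\tag{5}$$

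Since $\theta^2z\le\theta z$, Eqs. 4 and 5 imply $\ell(G)-F_0\le\rho(\theta)(\ell(S)-F_0)$. The theorem follows because $F_0\ge0$. ∎

**Corollary 5.** *For every $\theta>0$, the worst-case ratio of the exact rule over instances with parameter $\theta$ is exactly $\rho(\theta)$. This remains true for the model of [1] with one feature and error-free humans.*

*Proof.* The upper bound is Theorem 4. For the lower bound, use the per-sample penalty with $N=n^2$ and $R^2/\lambda=\theta(N-2n)/(n+1)-1$. As $n\to\infty$, the parameter $\tau$ of Theorem 1 tends to $\theta$. ∎

For ridge regression with the fixed penalty, the two theorems nearly meet for every $2\le n<N$. The worst-case ratio lies between $\rho((n-1)\varepsilon)$ and $\rho((n+1)\varepsilon)$. Up to one sample, it is therefore bounded precisely when the outsourced fraction $n/N$ is below $\lambda/R^2$.

## 5 An Algorithm for All Automation Levels

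The greedy sets are nested, so a change in the available expert time only moves a cutoff in a fixed list. In this section, we keep this property while removing the threshold.

We use the per-sample penalty of [1] with a general loss. That is, $\Omega=0$ and $f_i(w)=e_i(w)+\lambda\|w\|^2$, where $e_i\ge0$ is convex and differentiable and $\sqrt{e_i}$ is $R$-Lipschitz. Let $\bar\ell$ be the objective with machine errors $e_i$ and fixed penalty $\lambda N\|w\|^2$. Throughout this section, $\varepsilon=R^2/(\lambda N)$, which is the value of $L/\Lambda$ for $\bar\ell$.

> **Algorithm 2 (Screened greedy algorithm).**
> 1. Sort the samples in decreasing order of $\frac32e_i(0)-c_i$.
> 2. Let $W$ be the first $k=\min\{N,\lceil1/(9\varepsilon)\rceil\}$ samples.
> 3. Reorder $W$ by running Algorithm 1 on $\bar\ell$ for $k$ steps with candidates $W$.
> 4. Return the resulting ranking of $\mathcal V$. Let $G_n$ denote its first $n$ samples.

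The first step does not fit a model, so hard samples cannot hide from it. It also loses little.

**Lemma 6.** *Let $K$ be an integer with $\max\{n,1/(9\varepsilon)\}\le K\le N$. The first $K$ samples in the order of step 1 contain a set $S'$ of size $n$ with $\bar\ell(S')\le(1+9n\varepsilon)\min_{|S|=n}\bar\ell(S)$.*

*Proof.* Let $U$ be the set of these $K$ samples. Let $S$ attain the minimum, let $w$ be its model, and put $u=R\|w\|$. Let $A=S\setminus U$ and $q=|A|$, and assume $q\ge1$, since otherwise we can take $S'=S$. Among the $K-n+q$ samples of $U\setminus S$, let $B$ consist of the $q$ with the smallest $e_j(w)$. Since $\frac q{K-n+q}\le\frac nK\le9n\varepsilon$,

$$\sum_{j\in B}e_j(w)\le9n\varepsilon\sum_{j\notin S}e_j(w).$$

For all real $x$, we have $(x+u)^2\le\frac32x^2+3u^2$ and $\frac32(x+u)^2\le2x^2+6u^2$. Hence, for $i\in A$ and $j\in B$,

$$e_i(w)-c_i\le\tfrac32e_i(0)-c_i+3u^2\le\tfrac32e_j(0)-c_j+3u^2\le2e_j(w)-c_j+9u^2.$$

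Replace $S$ by $S'=(S\setminus A)\cup B$ while keeping $w$. The objective grows by at most $\sum_{j\in B}e_j(w)+9nu^2$. Since $u^2=\varepsilon\lambda N\|w\|^2$, this is at most $9n\varepsilon\,\bar\ell(S)$. ∎

**Theorem 7.** *For any human errors and any $\lambda>0$, Algorithm 2 satisfies*

$$\ell(G_n)\le\Big(1+45\,\frac{R^2n}{\lambda N}\Big)\mathrm{OPT}_n\qquad\text{for all }0\le n\le N.$$

*Proof.* The cases $n=0$ and $n=N$ are trivial, so assume $0<n<N$. We first compare $\ell$ with $\bar\ell$. By the Cauchy–Schwarz inequality, for every $w$,

$$e_i(0)\le\big(\sqrt{e_i(w)}+R\|w\|\big)^2\le(1+N\varepsilon)f_i(w).\tag{6}$$

Let $|S|=n$ and $t=1-n/N$. By convexity and Eq. 6,

$$\sum_{i\notin S}e_i(tw_S)+\lambda N\|tw_S\|^2\le tF(S)+(1-t)\sum_{i\notin S}e_i(0)\le(1+n\varepsilon)F(S).$$

Therefore $\ell(S)\le\bar\ell(S)\le(1+n\varepsilon)\ell(S)$. Put $x=n\varepsilon$.

Suppose $n<k$. Then $x<1/9$ and $(n+1)\varepsilon\le2x$, and $\rho(2x)=1+\frac{8x}{(1-2x)^2}\le1+14x$. We apply Theorem 4 to $\bar\ell$, together with Lemma 6 if $k<N$, and obtain

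$$\ell(G_n)\le(1+14x)(1+9x)(1+x)\,\mathrm{OPT}_n.$$

This factor is convex in $x\ge0$, equals $1$ at $x=0$, and is below $6$ at $x=1/9$. It is thus at most $1+45x$.

Suppose $n\ge k$. Then $x\ge1/9$, and $G_n$ consists of the first $n$ samples in the order of step 1. If $n\le N/2$, then $\bar\ell\le2\ell$ on sets of size $n$, and Lemma 6 with $K=n$ gives the factor $2(1+9x)\le1+27x$. If $n>N/2$, note that $G_n$ minimizes $c(S)+\frac32\sum_{i\notin S}e_i(0)$ over sets of size $n$. By Eq. 6, this quantity lies between $\ell(S)$ and $\frac32(1+N\varepsilon)\ell(S)$. This gives the factor $\frac32(1+2x)\le1+8x$. ∎

The dependence on $R^2n/(\lambda N)$ is an unavoidable cost of nestedness.

**Theorem 8.** *For all $R,\lambda>0$ and $1\le k\le N/3$, there is a ridge regression instance with $d=1$ and $c\equiv0$ on which every ranking satisfies*

$$\ell(G_n)\ge\Big(1+\frac18\,\frac{R^2n}{\lambda N}\Big)\mathrm{OPT}_n>0\qquad\text{for }n=k\text{ or }n=2k.$$

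*Proof.* Let $t=\frac{kR^2}{\lambda(N-k)}\ge k\varepsilon$ and $a=(1+t/2)^{-1/2}$. Take $k$ samples $(R,-a)$ of type I, $2k$ samples $(R,1)$ of type II, and $N-3k$ samples $(0,0)$. If $n$ samples are outsourced and the machine keeps $p$ of type I and $r$ of type II, the error is

$$\Psi_n(p,r)=\min_v\ \big[p(a+v)^2+r(1-v)^2+\lambda(N-n)v^2/R^2\big].$$

This function is concave and nondecreasing in $(p,r)$. Direct computation, using $a^2=1-ta^2/2$, gives

$$\frac{\Psi_k(k,k)}{\Psi_k(0,2k)}=\frac{1+a^2+t(1+a)^2}{2}\ge1+\frac t2,\qquad\frac{\Psi_{2k}(0,k)}{\Psi_{2k}(k,0)}=a^{-2}=1+\frac t2 .$$

The two denominators are upper bounds on $\mathrm{OPT}_k$ and $\mathrm{OPT}_{2k}$, respectively, and both optima are positive.

Let $p$ be the number of type I samples outside $G_k$. At least $2k-p$ samples of type II lie outside $G_k$. If $p\ge k/2$, concavity gives

$$\ell(G_k)\ge\tfrac pk\Psi_k(k,k)+\big(1-\tfrac pk\big)\Psi_k(0,2k)\ge(1+t/4)\,\mathrm{OPT}_k.$$

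Otherwise, $p'<k/2$ samples of type I and at least $k-p'$ samples of type II lie outside $G_{2k}$. Then

$$\ell(G_{2k})\ge\tfrac{p'}k\Psi_{2k}(k,0)+\big(1-\tfrac{p'}k\big)\Psi_{2k}(0,k)\ge(1+t/4)\,\mathrm{OPT}_{2k}.$$

In both cases, $t/4\ge n\varepsilon/8$. ∎

## 6 Guarantees at Deployment

After deployment, a policy $\pi(x)\in\{0,1\}$ must decide from the features alone whether to outsource a sample. Let $(x,y,c)$ follow any distribution, empirical or not, with $c\ge0$ and finite expected errors. Let $f(w)=f(w;x,y)\ge0$ be the machine error, and let $\Pi$ be any class of policies with $\mathbb E\pi\le b$. The goal is to minimize

$$\mathcal L(w,\pi)=\Omega(w)+\mathbb E[(1-\pi)f(w)+\pi c].$$

We assume the following for all $\pi,\pi'\in\Pi$, and in this section we put $\theta=M/\Lambda$.

- **(B1)** $\mathbb E[\pi(1-\pi')f(w)]$ is differentiable in $w$, and its square root is $\sqrt M$-Lipschitz.
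- **(B2)** $\Omega(w)+\mathbb E[(1-\pi)(1-\pi')f(w)]-\Lambda\|w\|^2$ is convex and differentiable.

For smooth, strongly convex losses with condition number $\kappa$, as in [3], these hold with $\theta=\kappa b/(1-2b)$ when $b<1/2$.

They can also hold without any penalty. Consider least squares with $\mathbb Exx^\top=I$ and $\mathbb E(x^\top v)^4\le C\|v\|^4$ for all $v$. If $2Cb<1$, the Cauchy–Schwarz inequality allows $M=\sqrt{Cb}$ and $\Lambda=1-\sqrt{2Cb}$, whatever the dimension.

**Theorem 9.** *Assume (B1), (B2) and $\theta<1$. Let $\hat\pi\in\Pi$, let $\hat w$ minimize $\mathcal L(\cdot,\hat\pi)$, and suppose that $\mathcal L(\hat w,\hat\pi)\le\mathcal L(\hat w,\pi)+\delta$ for all $\pi\in\Pi$. Then*

$$\mathcal L(\hat w,\hat\pi)\le\rho(\theta)\inf_{w,\ \pi\in\Pi}\mathcal L(w,\pi)+\sqrt{\rho(\theta)}\,\delta.$$

*For $\delta=0$, the factor $\rho(\theta)$ is attained, and no finite factor is valid if $\theta\ge1$.*

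*Proof.* Fix $\pi\in\Pi$. Let $A$ be the event that only $\pi$ outsources and $B$ the event that only $\hat\pi$ does. Write $f_A(w)=\mathbb E[1_Af(w)]$ and $c_A=\mathbb E[1_Ac]$, and likewise for $B$. Then

$$\mathcal L(\cdot,\hat\pi)=J+f_A+c_B,\qquad\mathcal L(\cdot,\pi)=J+f_B+c_A,$$

where $J\ge0$ and $J-\Lambda\|w\|^2$ is convex. Let $w_0$ minimize $J$, and put $J_0=J(w_0)$, $\alpha=\sqrt{f_A(\hat w)}$ and $\beta=\sqrt{f_B(\hat w)}$. The hypothesis on $\hat\pi$ gives $\alpha^2+c_B\le\beta^2+c_A+\delta$.

Since $\|\nabla J(\hat w)\|=\|\nabla f_A(\hat w)\|\le2\sqrt M\alpha$, Proposition 13 gives

$$\mathcal L(\hat w,\hat\pi)-J_0\le(1+\theta)\alpha^2+c_B\tag{7}$$

and $\|\hat w-w_0\|\le\sqrt M\alpha/\Lambda$. Hence $\sqrt{f_B(w_0)}\ge\beta-\theta\alpha$, and Proposition 14 gives $f_B(w_0)\ge(1-\theta)(\beta^2-\theta\alpha^2)$.

On the other hand, for every $w$,

$$f_B(w_0)\le\big(\sqrt{f_B(w)}+\sqrt M\|w-w_0\|\big)^2\le(1+\theta)\big(f_B(w)+\Lambda\|w-w_0\|^2\big).$$

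Since $\Lambda\|w-w_0\|^2\le J(w)-J_0$, it follows that

$$\mathcal L(w,\pi)-J_0\ge\frac{1-\theta}{1+\theta}\big(\beta^2-\theta\alpha^2+c_A\big)\ge\frac{1-\theta}{1+\theta}\big((1-\theta)\alpha^2+c_B-\delta\big).$$

Multiplying by $\rho(\theta)$ and comparing with Eq. 7 proves the bound.

For tightness, take the squared loss, $\Omega=\lambda w^2$, $c=0$ and $b\le1/2$, so that $\theta=bR^2/\lambda$. Put mass $b$ on each of $(R,1)$ and $(-R,s)$, and the remaining mass on $(0,0)$. Let $\Pi$ contain all policies within the budget, and let $\hat\pi$ outsource $x=-R$. Then $R\hat w=\frac\theta{1+\theta}$, and the two residuals are $\frac1{1+\theta}$ and $s+\frac\theta{1+\theta}$. Thus $\hat\pi$ is optimal for $\hat w$ whenever $s>0$ and $s\ge\frac{1-\theta}{1+\theta}$. Outsourcing $x=R$ instead and refitting multiplies the error by $s^2$. ∎

Under exact alternating minimization, each round satisfies the hypothesis with $\delta$ equal to the decrease of $\mathcal L$ in the next round. These decreases tend to zero. Hence, from any starting point, the limiting error is at most $\rho(\theta)$ times the global optimum.

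## 7 Application to Sparse Approximation

In least squares, discarding a sample is equivalent to adding its indicator vector as a feature. This suggests applying Lemma 2 to greedy feature selection.

Consider a finite dictionary of more than $n$ unit vectors, called atoms, in a real Hilbert space. Its coherence is the largest absolute inner product between distinct atoms. For a set $Q$ of atoms, let $P_Q$ be the orthogonal projection onto their span. For a target $y$, let

$$r_Q=y-P_Qy,\qquad F(Q)=\|r_Q\|^2,\qquad \mathrm{OPT}_n=\min_{|S|=n}F(S).$$

OMP starts from $G_0=\emptyset$ and adds to $G_t$ a new atom $\phi$ maximizing $|\langle r_{G_t},\phi\rangle|$, breaking ties arbitrarily. We denote the maximum of $|\langle r_H,\phi\rangle|$ over all atoms by $\delta(H)$.

The *exact recovery condition* with constant $\eta\in(0,1)$ states that every set $T$ of at most $n$ atoms is linearly independent and satisfies $\|\Phi_T^+\phi\|_1\le\eta$ for all atoms $\phi\notin T$. Here $\Phi_T^+v$ is the coefficient vector of $P_Tv$. Tropp [11] showed that this condition is sufficient, and essentially necessary, for OMP to recover every $n$-term target in $n$ steps. We show that it already makes OMP near-optimal for *every* target.

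Assume this condition, let $\mu<1$ be an upper bound on the coherence, and define

$$\bar\eta=\frac{2\eta}{1+\eta},\qquad k=1+\Big\lfloor\frac{n(1-\eta)}{2\eta}\Big\rfloor,\qquad K=\frac{\rho(\bar\eta)}{1-\mu}=\frac1{1-\mu}\Big(\frac{1+3\eta}{1-\eta}\Big)^2.$$

The next lemma replaces Lemma 3. It extends the recovery condition to somewhat larger sets.

**Lemma 10.** *Let $H\subseteq Q$ with $|Q|\le n+k-1$ and $|Q\setminus H|\le n$, and let $\phi\notin Q$. Then $g(\phi\mid Q)\le(1+\bar\eta)^2\delta(H)^2/(1-\mu)$. If $|\langle r_H,\phi\rangle|=\delta(H)$, then also $g(\phi\mid Q)\ge(1-\bar\eta)^2\delta(H)^2$.*

*Proof.* Write $P_Q\phi=\sum_{\psi\in Q}a_\psi\psi$. We claim that $\|a\|_1\le1$ and that any $n$ entries of $a$ have absolute sum at most $\bar\eta$. This is clear if $|Q|\le n$.

Otherwise, let $T$ index the $n$ entries of largest magnitude, and let $\alpha=\|a_T\|_1$. Then $\|a_{Q\setminus T}\|_1\le\frac{k-1}n\alpha\le\frac{1-\eta}{2\eta}\alpha$. Applying $\Phi_T^+$ to $P_Q\phi$ gives

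$$a_T=\Phi_T^+\phi-\sum_{\psi\in Q\setminus T}a_\psi\Phi_T^+\psi,$$

so $\alpha\le\eta+\frac{1-\eta}2\alpha$. Hence $\alpha\le\bar\eta$ and $\|a\|_1\le\alpha/\bar\eta\le1$, as claimed.

It follows that $\|P_Q\phi\|^2=\sum_\psi a_\psi\langle\psi,\phi\rangle\le\mu$. Moreover, since $r_Q=r_H-P_Qr_H$ and $r_H$ is orthogonal to $H$,

$$|\langle r_Q,\phi\rangle-\langle r_H,\phi\rangle|=\Big|\sum_{\psi\in Q\setminus H}a_\psi\langle r_H,\psi\rangle\Big|\le\bar\eta\,\delta(H).$$

Both bounds now follow from $g(\phi\mid Q)=\langle r_Q,\phi\rangle^2/(1-\|P_Q\phi\|^2)$. ∎

**Theorem 11.** *Under the exact recovery condition, for every target, OMP satisfies $F(G_n)\le K\cdot\mathrm{OPT}_n$ if $k\ge n$, and $F(G_n)\le(1+Kn/k)\,\mathrm{OPT}_n$ otherwise. In particular,*

$$F(G_n)\le\Big(1+\frac{32}{(1-\eta)^4}\Big)\mathrm{OPT}_n.$$

*Proof.* Let $S$ be optimal, use the notation of Section 4.1, and put $\nu_s=(1-\bar\eta)^2\delta(H_s)^2$. For $s\le\min\{q,k\}$, Lemma 10 gives

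$$g(j_s\mid Q_s)\ge\nu_s,\qquad g(i_s\mid Q'_s)\le K\nu_s.$$

If $q\le k$, Lemma 2 gives $F(G_n)-F_0\le K(F(S)-F_0)$, and hence $F(G_n)\le KF(S)$.

If $q>k$, then $k<n$. All gains are nonnegative, so Lemma 2 gives $\sum_{s\le k}\nu_s\le F(S)$. Choose $s\le k$ with $\nu_s\le F(S)/k$. Add the at most $n$ atoms of $Q_s\setminus H_s$ to $H_s$ one at a time. By Lemma 10, each has gain at most $K\nu_s$. Therefore

$$F(G_n)\le F(H_s)\le F(Q_s)+nK\nu_s\le(1+Kn/k)F(S).$$

For the last claim, the recovery condition with $|T|=1$ allows us to take $\mu=\eta$. Then $K\le16/(1-\eta)^3$ and $n/k\le2/(1-\eta)$. ∎

We now specialize to incoherent dictionaries. Let $C(n,\mu)$ be the smallest constant such that $F(G_n)\le C(n,\mu)\,\mathrm{OPT}_n$ for all dictionaries of coherence at most $\mu$, all targets and all ways of breaking ties.

**Theorem 12.** *Let $n\ge2$, $0<\mu<\frac1{2n-1}$ and $\gamma=1-(2n-1)\mu$. Then*

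$$1+\frac{\Gamma}{162}\le C(n,\mu)\le1+43\,\Gamma,\qquad\text{where }\ \Gamma=\frac{n\mu}{\gamma^2(\gamma+\mu)}.$$

*Proof.* Put $x=n\mu/\gamma$ and $a=1-(n-1)\mu=n\mu+\gamma$. Note that $\mu<\frac13$, $n\mu<\frac23$, $a>\frac12$ and $x\le\Gamma$.

*Upper bound.* For $|T|\le n$, the Gram matrix of $T$ is diagonally dominant with margin at least $a$. Hence $\|\Phi_T^+\phi\|_\infty\le\mu/a$ for $\phi\notin T$, and we can take $\eta=n\mu/a$. This gives $K=(1+4x)^2/(1-\mu)$ and $k=1+\lfloor\gamma/(2\mu)\rfloor$.

If $k\ge n$, then $\gamma\ge2(n-1)\mu$, so $x\le1$. Since $\frac1{1-\mu}\le1+\frac32\mu\le1+\frac34x$, we get $K\le(1+\frac34x)(1+24x)\le1+43x$.

If $k<n$, we use $1+4x=\frac{1+(2n+1)\mu}\gamma\le\frac8{3\gamma}$ and $k\ge\max\{1,\frac\gamma{2\mu}\}\ge\frac{\gamma+\mu}{3\mu}$. These give $Kn/k\le32\,\Gamma$.

*First lower bound.* Take atoms $\phi_0,\dots,\phi_n$ with pairwise inner products $-\mu$. Here and in the next construction, the prescribed Gram matrix is strictly diagonally dominant, so the atoms exist and are linearly independent.

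Let $y=\sum_{i\ge1}\phi_i-\beta\phi_0$ with $\beta=\gamma/(1-\mu)$. All atoms have absolute correlation $n\mu+\beta$ with $y$, so OMP may start with $\phi_0$. It then misses some $\phi_i$ with $i\ge1$. By symmetry, each atom is at the same distance from the span of the others. Hence

$$C(n,\mu)\ge\beta^{-2}=\Big(1+\frac{2(n-1)\mu}\gamma\Big)^2\ge1+2x.\tag{8}$$

*Second lower bound.* Take atoms $\phi_1,\dots,\phi_n$ with pairwise inner products $-\mu$, and orthonormal atoms $\psi_1,\dots,\psi_n$ with $\langle\phi_i,\psi_j\rangle=\mu$ for all $i,j$. The vector $v=\sum_i\phi_i$ satisfies $\langle v,\phi_i\rangle=a$, $\langle v,\psi_j\rangle=n\mu$ and $\|v\|^2=na$.

Let $m=\min\{n,\lceil\gamma/(a\mu)\rceil\}$. Let $\xi$ be the vector in the span of the atoms that has inner product $\gamma$ with $\psi_1,\dots,\psi_m$ and is orthogonal to all other atoms. Put $y=v+\xi$. Then $d_j=\langle y,\psi_j\rangle$ equals $a$ for $j\le m$ and $n\mu$ for $j>m$.

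Suppose OMP has chosen $\psi_1,\dots,\psi_t$. The residual has correlation $d_j$ with each remaining $\psi_j$. Its correlation with each $\phi_i$ is

$$a-\mu\sum_{j\le t}d_j\in[a(1-n\mu),\,a],$$

and this is at most $a-\gamma=n\mu$ if $m\le t<n$. Thus $\psi_{t+1}$ is a valid next choice for every $t<n$. After $n$ steps,

$$F(G_n)\ge\frac{\langle r_{G_n},v\rangle^2}{\|v\|^2}\ge na(1-n\mu)^2\ge\frac n{18}.$$

On the other hand, $\mathrm{OPT}_n\le\|\xi\|^2$. The vector $\xi$ lies in the span of the vectors $\psi_j-\frac\mu av$, and its inner products with them are $\gamma$ for $j\le m$ and $0$ otherwise. Their Gram matrix is $I-\frac{n\mu^2}a\mathbf 1\mathbf 1^\top$, whose smallest eigenvalue is $1-\frac{n^2\mu^2}a\ge\frac13$. Hence $\|\xi\|^2\le3m\gamma^2\le6\gamma^2(\gamma+\mu)/\mu$, and so $C(n,\mu)\ge\Gamma/108$.

*Combining the lower bounds.* If $x\le1$, then $1/\gamma\le1+2x\le3$. Hence $\Gamma\le x/\gamma^2\le9x$, and Eq. 8 suffices. If $x>1$, then $C(n,\mu)\ge\max\{3,\Gamma/108\}\ge1+\Gamma/162$. ∎

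In terms of norms, the approximation factor of OMP is $\sqrt{C(n,\mu)}$. It is $1+\Theta(n\mu)$ when $n\mu$ is small, and it grows like $\gamma^{-3/2}$ as the recovery threshold is approached. It reaches order $\sqrt n$ only when $\gamma=O(n^{-1/3})$.

## 8 Conclusions

We have shown that a single parameter, the outsourced fraction times the condition number, determines the worst-case quality of both greedy and alternating training under human assistance. When this parameter is small, both methods are nearly optimal however inaccurate the humans are. Once it reaches one, neither has a bounded ratio. A screening pass restores a bounded ratio at every automation level, of the best order that nested solutions allow. The same pairing argument shows that the exact recovery condition for OMP implies near-best approximation without extra steps.

Several questions remain. The optimal constant for rankings lies between $1/8$ and $45$, and we do not know its value. For the per-sample penalty, our two bounds on the greedy algorithm meet only as $n/N\to0$. Finally, nonsmooth losses would need a replacement for Lemma 3.

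## Appendix: Auxiliary Propositions

**Proposition 13.** *Let $f\ge0$ and $J$ be differentiable on $\mathbb R^d$.*

*(i) If $\nabla f$ is $2L$-Lipschitz, then $\sqrt f$ is $\sqrt L$-Lipschitz.*

*(ii) If $\sqrt f$ is $\sqrt L$-Lipschitz, then $\|\nabla f\|\le2\sqrt{Lf}$.*

*(iii) If $J-\Lambda\|\cdot\|^2$ is convex with $\Lambda>0$, and $w_0$ minimizes $J$, then*

$$\Lambda\|w-w_0\|^2\le J(w)-J(w_0)\le\frac{\|\nabla J(w)\|^2}{4\Lambda}.$$

*In particular, $2\Lambda\|w-w_0\|\le\|\nabla J(w)\|$.*

*Proof.* (i) Smoothness gives $0\le f\big(w-\frac{\nabla f(w)}{2L}\big)\le f(w)-\frac{\|\nabla f(w)\|^2}{4L}$. Hence, for $t>0$, the gradient of $\sqrt{f+t}$ has norm at most $\sqrt L$. Now let $t\to0$.

(ii) Where $f>0$, we have $\nabla f=2\sqrt f\,\nabla\sqrt f$. Where $f=0$, the function is at a minimum, so $\nabla f=0$.

(iii) We have $J(v')\ge J(v)+\nabla J(v)^\top(v'-v)+\Lambda\|v'-v\|^2$ for all $v,v'$. Taking $(v,v')=(w_0,w)$ gives the first inequality. Taking $v=w$ and minimizing both sides over $v'$ gives the second. ∎

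**Proposition 14.** *For $a,b\ge0$ and $0\le\theta\le1$,*

$$(a+\theta b)^2\le(1+\theta)(a^2+\theta b^2),\qquad\max\{a-\theta b,0\}^2\ge(1-\theta)(a^2-\theta b^2).$$

*Proof.* In the first inequality, the larger side exceeds the smaller by $\theta(a-b)^2$. The same holds in the second if $a\ge\theta b$. If $a<\theta b$, the right-hand side of the second inequality is nonpositive. ∎
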